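# A rank test for generic identification of partially observed nonlinear systems at any sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sampling theorem without a Nyquist rate for analytic systems whose vector field is an unknown linear combination of library terms. The samples are noise-free and equally spaced, and the state may be partly hidden. Let $J$ be the Jacobian of the samples with respect to the coefficients and the initial state, $\rho$ its generic rank, and $D$ the diagonal matrix of sampling times. If $[J\;\;DJ]$ has generic rank $2\rho-1$, then for almost all coefficients and initial states the samples determine the continuous-time output, globally within the model. The only exception is a change of speed of a periodic output.

For a scalar output and $r$ effective parameters, we show that $2r-1$ samples pass this test at every sampling period for a large class of models. It suffices that the library contain the linear terms of a strongly connected network with self-loops and one non-radial term vanishing to second order at the origin, and that the sensor have a nonzero gradient there. As an application, consider a generic additive polynomial network of degree $d\ge2$ with $n$ nodes and $e$ edges, in which every node influences the measured one. Then $2d(n+e)+3$ samples of that node determine its graph among such networks of no larger size.

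## I. Introduction

Continuous-time models are often fitted to a few slow measurements of a few variables. Two different things can then prevent identification. First, the continuous output may not determine the parameters. This is the question of structural identifiability, for which algorithms exist [2]. Second, the samples may not determine the continuous output. This is *system aliasing*. For linear systems it is well understood: each pair of complex eigenvalues can be shifted by a multiple of the sampling frequency without changing the data [3]–[5].

Mauroy and Goncalves [1] designed a Koopman lifting method for slowly sampled nonlinear systems. Their convergence proofs let the sampling period tend to zero, a requirement they connect with aliasing. Their method also needs the full state, and they leave hidden nodes as an open direction. Later work gave a Nyquist-type bound in terms of the spectrum on Koopman-invariant subspaces [6] and reconstruction near an equilibrium with real eigenvalues [7], both from full-state data. Irregular sampling has been proposed as a remedy [8].

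With hidden states, the closest result is due to Sontag [9]. For an analytic model with $r$ parameters, $2r+1$ measurements at *random* times distinguish all distinguishable parameters. Uniform grids are exceptional in that theorem, and its conclusion fails on them for linear models. Delay embedding theorems [10], [11] allow uniform grids, but they concern generic dynamics or sensors and not a prescribed model. The results of [12] give local identifiability on uniform grids. To our knowledge, no general criterion gives global uniqueness for a partially observed nonlinear model on a uniform grid of arbitrary step.

This paper provides such a criterion. It uses a feature of the models in [1]: because the vector field is linear in its coefficients, the family of outputs is closed under shifts *and dilations* of time. Hence $\dot y$ and $t\dot y$ are both sensitivities of the output $y$. We say that a model has *one clock* if the multiples of $\dot y$ are the only sensitivities that remain sensitivities after multiplication by $t$. We prove three things.

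1. A single rank computation, the sampled form of this property, excludes aliasing for almost all parameters, up to the speed of a periodic output (Theorem 1). For a scalar model with one clock, $2r-1$ samples suffice at every sampling period (Theorem 2).
2. The general linear model of order $n$ has $n$ clocks. In a strongly connected network with self-loops, one non-radial nonlinear term, placed anywhere, leaves only one (Theorem 3).
3. Generic polynomial systems and additive polynomial networks of degree at least two are determined by slow samples of one node, up to the natural changes of coordinates and the same periodic exception (Theorem 4).

The comparison of tangent spaces in Theorem 1 is inspired by Connelly's treatment of generic global rigidity [13]. Theorem 3 adapts Poincaré's method of excluding symmetries through infinitely many resonances (see [14]).

These are uniqueness results for exact data. They say nothing about a prescribed coefficient vector, and they provide neither an efficient reconstruction method nor a bound on the effect of noise.

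Section II sets up the problem and Section III presents the rank test. Section IV verifies it for nonlinear libraries, and Section V treats network identification. Sections VI and VII contain examples and concluding remarks.

## II. Identification from equally spaced samples

### A. Problem statement

Let $X\subset\mathbb R^n$ be open and connected. We consider
$$\dot x=F(x)=\sum_{k=1}^{N_F}w_kH_k(x),\qquad y=h(x)\in\mathbb R^p, \tag{1}$$
where the library fields $H_k$ and the sensor $h$ are known and real analytic on $X$. A *model* is a pair $(\mathcal W,h)$ with $\mathcal W=\operatorname{span}\{H_k\}$. The unknown is $\theta=(F,x_0)\in\Theta=\mathcal W\times X$. We assume throughout that the model has a nonconstant output for some $\theta$.

Fix a sampling period $T_s>0$ and an integer $K\ge2$. Let $\Theta_K$ be the open set of $\theta$ whose solution exists on $[0,(K-1)T_s]$. It is connected, since $F$ can be scaled to zero within it. The data are the value of the analytic *sampling map*
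$$Y(\theta)=\big(y(kT_s)\big)_{k=0}^{K-1}\in\mathbb R^{pK}.$$
We ask whether $Y(\theta)$ determines the function $y$.

"Almost every" refers to Lebesgue measure. We repeatedly use the following fact: an analytic matrix on a connected open set, possibly with countably many rows, has its maximal rank on an open set of full measure.

### B. Koopman operator and sensitivities

Let $\varphi^t$ be the flow of $F$. The output is $y(t)=U_F^th(x_0)$, where $U_F^tf=f\circ\varphi^t$ is the Koopman operator, with generator $L_F=F\cdot\nabla$. Since $U^t_{bF}=U_F^{bt}$,
$$\text{the parameter }(bF,\varphi^s(x_0))\text{ has the output }t\mapsto y(s+bt). \tag{2}$$

The *sensitivity space* $\mathcal S_\theta$ consists of the directional derivatives of $y$ with respect to $\theta$, regarded as functions of $t$ near $0$. Writing $\partial F$ for the Jacobian matrix, these are the functions
$$\delta=\nabla h(x)\,\xi,\qquad \dot\xi=\partial F(x)\,\xi+G(x),\qquad G\in\mathcal W, \tag{3}$$
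with $\xi(0)$ arbitrary. The number of *effective parameters* is
$$r=\max_\theta\dim\mathcal S_\theta\le N_F+n.$$

Define the space of *clocks*
$$\mathcal C_\theta=\{\delta\in\mathcal S_\theta:\ t\delta\in\mathcal S_\theta\}.$$
Differentiating (2) in $s$ and $b$ shows that $\dot y\in\mathcal C_\theta$. The model has *one clock* if $\dim\mathcal C_\theta=1$ for almost every $\theta$.

## III. The rank test

### A. Description of the test

Let $J(\theta)$ be the Jacobian of $Y$, let $\rho$ be its maximal rank on $\Theta_K$, and set
$$D=\operatorname{diag}\big(0,T_s,\dots,(K-1)T_s\big)\otimes I_p .$$
Applying the rank–nullity theorem to $(u,u')\mapsto u'-Du$ on $(\operatorname{ran}J)^2$ gives
$$\operatorname{rank}[J\;\;DJ]=2\operatorname{rank}J-\dim\{u\in\operatorname{ran}J:\ Du\in\operatorname{ran}J\}. \tag{4}$$
By (2), the last space contains $(\dot y(kT_s))_k$, which is nonzero for almost every $\theta$. The rank in (4) is therefore at most $2\rho-1$. The model *passes the test* if
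$$\operatorname{rank}[J(\theta)\;\;DJ(\theta)]=2\rho-1\quad\text{for some }\theta\in\Theta_K. \tag{5}$$
Changing $T_s$ amounts to rescaling $F$, so the outcome does not depend on $T_s$.

### B. Algorithm

In exact arithmetic, the following procedure decides (5) with probability one.

> **Algorithm 1: Rank test**
>
> **Input:** a model $(\mathcal W,h)$ and a number of samples $K$.
>
> 1. Draw $\theta\in\Theta_K$ from a distribution with a density.
> 2. Compute $J(\theta)$ from the linear equations (3).
> 3. Accept if $\operatorname{rank}[J\;\;DJ]=2\operatorname{rank}J-1$.

### C. Theoretical results

We compare the model with a competing model, whose objects carry a tilde. It may be the same model, or it may have another library, sensor and state dimension.

**Theorem 1.** *Suppose that the model passes the test (5). Fix a competing model whose sampling map $\tilde Y$ has rank at most $\rho$ everywhere. Then almost every $\theta\in\Theta_K$ has the following property. For every $\tilde\theta$ with $\tilde Y(\tilde\theta)=Y(\theta)$, there is $c\neq0$ such that*
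$$\tilde y(t)=y(ct)\quad\text{near }t=0 .$$
*Moreover $c=1$, unless $y$ extends to a periodic analytic function on $\mathbb R$ that has $(c-1)T_s$ as a period.*

*Proof.* Let $\Theta^\circ\subset\Theta_K$ be the set where $\operatorname{rank}J=\rho$, the equality in (5) holds, and the vectors $\dot y(0)$, $\dot y(T_s)$ and $y(T_s)-y(0)$ are nonzero. The last three conditions hold somewhere: take $\dot y(0)\ne0$ and multiply $F$ by a small constant. Hence $\Theta^\circ$ is open and has full measure.

*Step 1: the two images coincide locally.* Let $\mathcal H^\rho$ be the $\rho$-dimensional Hausdorff measure. By the constant rank theorem, $\Theta^\circ$ is covered by countably many open sets, each mapped submersively by $Y$ onto an embedded analytic manifold $M_i$ of dimension $\rho$. In particular,
$$\mathcal H^\rho(E)=0\ \Longrightarrow\ Y^{-1}(E)\text{ is a null set}. \tag{6}$$
In the same way, the points where $\tilde Y$ has rank $\rho$ give countably many manifolds $\tilde M_j$. The image of the remaining points is $\mathcal H^\rho$-null. This is the Sard–Federer theorem: a smooth map sends the set where its rank is less than $\rho$ to an $\mathcal H^\rho$-null set [21, Theorem 3.4.3].

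Near a point of $M_i\cap\tilde M_j$, restrict local analytic equations of $\tilde M_j$ to $M_i$. If they vanish identically, the two manifolds coincide locally, because their dimensions agree. Otherwise the intersection is locally $\mathcal H^\rho$-null.

By (6), the following therefore holds for almost every $\theta\in\Theta^\circ$. Whenever $\tilde Y(\tilde\theta)=Y(\theta)$, the map $\tilde Y$ sends a neighborhood of $\tilde\theta$ into the manifold $M=M_i$ that is the image of a neighborhood of $\theta$. Fix such a pair.

*Step 2: the manifold determines the direction of the flow.* By (4) and (5),
$$\ell(m)=\{u\in T_mM:\ Du\in T_mM\}$$
is an analytic line field on $M$. Let $\sigma(m)$ be a nonvanishing local section. Near $(0,1)$, consider
$$\Sigma(t,b)=\big(y(t+bkT_s)\big)_k,\qquad \tilde\Sigma(s,a)=\big(\tilde y(s+akT_s)\big)_k .$$
By (2), both maps take values in $M$. They agree at $(0,1)$ and satisfy
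$$\partial_b\Sigma=D\,\partial_t\Sigma,\qquad \partial_a\tilde\Sigma=D\,\partial_s\tilde\Sigma . \tag{7}$$
Thus $\partial_t\Sigma$ and $\partial_s\tilde\Sigma$ both lie in $\ell$.

The vectors $\partial_t\Sigma$ and $D\partial_t\Sigma$ are independent, since $\dot y(0)$ and $\dot y(T_s)$ are nonzero. So $\Sigma$ parametrizes an embedded surface to which the vector fields $\sigma$ and $D\sigma$ are tangent. The partial derivatives of $\tilde\Sigma$ are multiples of these fields. By uniqueness of solutions of ordinary differential equations, $\tilde\Sigma$ stays in that surface:
$$\tilde\Sigma(s,a)=\Sigma\big(t(s,a),b(s,a)\big)$$
with $t$ and $b$ analytic.

Write $\partial_s\tilde\Sigma=c(s,a)\,\partial_t\Sigma$. Then (7) gives $\partial_a\tilde\Sigma=c(s,a)\,\partial_b\Sigma$, and the chain rule yields
$$\partial_sb=\partial_at=0,\qquad \partial_st=\partial_ab=c .$$
Hence $c$ depends only on $s$ and also only on $a$, so it is constant. Setting $a=1$, we obtain
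$$\tilde y(kT_s+s)=y(kT_s+cs)\qquad\text{for small }s\text{ and }0\le k<K. \tag{8}$$

*Step 3: the speed.* For $k=0$, (8) reads $\tilde y(s)=y(cs)$. If $c=0$, then $\tilde y$ is constant, which contradicts $y(T_s)\ne y(0)$. So $c\neq0$, and $t\mapsto\tilde y(t/c)$ continues $y$ analytically to an interval containing both $T_s$ and $cT_s$. By (8) with $k=1$, this continuation has the same Taylor series at these two points. If $c\ne1$, repeating the segment between them gives a periodic analytic extension of $y$. ∎

**Theorem 2.** *Suppose that $p=1$ and that the model has one clock and $r$ effective parameters. For every $T_s>0$ and every $K\ge2r-1$, the model passes the test with $\rho=r$. Hence Theorem 1 applies to every competing model with at most $r$ effective parameters.*

*Proof.* Choose $\theta$ with $\dim\mathcal S_\theta=r$ and $\dim\mathcal C_\theta=1$. As in (4), the space $\mathcal S_\theta+t\mathcal S_\theta$ has dimension $m=2r-1$. Let $g_1,\dots,g_m$ be a basis. These functions are analytic, so their Wronskian $W$ is not identically zero.

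Moving $x_0$ along its trajectory translates $\mathcal S_\theta$ in time, and therefore also translates $\mathcal S_\theta+t\mathcal S_\theta$. We may thus assume that $W(0)\ne0$. Taking forward differences gives
$$\det\big[g_i(k\varepsilon T_s)\big]_{1\le i\le m,\ 0\le k<m}=(\varepsilon T_s)^{m(m-1)/2}\big(W(0)+O(\varepsilon)\big).$$
At the parameter $(\varepsilon F,x_0)$, the range of $[J\;\;DJ]$ is spanned by the vectors $(g_i(k\varepsilon T_s))_k$. Its dimension is therefore $2r-1$ for small $\varepsilon>0$. This forces $\rho\ge r$, and $\rho\le r$ holds by definition. ∎

*Remark 1 (The restrictions are needed).* If the trajectory has period $P$, then $F$ and $(1+P/T_s)F$ give the same samples. A competitor with more parameters can always add to $y$ an oscillation that vanishes on the grid. With $K<r$ scalar samples, the generic fiber of $Y$ is too large for the output to be constant on it. So the count $2r-1$ is within a factor of two of optimal. ⋄

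*Remark 2 (Several short time series).* Several trajectories of one vector field form a single trajectory of a product model of the form (1), with a vector output. Theorem 1 and Algorithm 1 therefore also apply to such data. ⋄

## IV. Nonlinear libraries have one clock

### A. Statement

From now on $p=1$ and $0\in X$. For a directed graph $\Gamma$ on $\{1,\dots,n\}$, let $\mathcal A_\Gamma$ be the space of matrices with $A_{ij}=0$ unless $i=j$ or $j\to i$ is an edge. We identify $A$ with the field $x\mapsto Ax$, and write $e_i$ for the unit vectors.

**Theorem 3.** *Suppose that $\mathcal W$ contains $\mathcal A_\Gamma$ and a nonzero field $\Psi(x)=O(|x|^2)$, and that one of the following holds.*

*(a) $\Gamma$ is strongly connected, $\nabla h(0)\ne0$, and $\Psi$ is non-radial, that is, $\Psi(x)$ is not everywhere parallel to $x$.*

*(b) Every node has a directed path to node $1$, $h(x)=x_1$, and $\Psi(x)=\psi(x_1)e_1$.*

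*Then the model has one clock, whatever other analytic terms the library contains.*

The proof first shows that a second clock would produce a symmetry of the vector field, and then excludes this symmetry using resonances. We call a matrix $A$ *observable* if the pair $(\nabla h(0),A)$ is observable. We call it *regular* if, in addition, its eigenvalues are real and linearly independent over $\mathbb Q$.

### B. From clocks to symmetries

**Lemma 1.** *Suppose that $\mathcal W$ contains a regular matrix. Let $\mathcal G$ be a finite-dimensional space of analytic functions on $X$. For almost every $\theta$, the only $g_0,g_1\in\mathcal G$ with $g_0(x(t))+tg_1(x(t))\equiv0$ are $g_0=g_1=0$.*

*Proof.* The assertion says that a matrix of Taylor coefficients, analytic in $\theta$, has full rank. It therefore suffices to find one such $\theta$.

Take the regular linear field. In eigencoordinates, consider the solution $x_j(t)=\xi_je^{\lambda_jt}$ with small nonzero $\xi_j$. The identity extends to imaginary $t$, for which $x(t)$ stays on the torus $|x_j|=|\xi_j|$. Since $g_0$ is bounded there, $g_1(x(t))\to0$ as $t\to i\infty$. By Kronecker's theorem, every tail of this orbit is dense in the torus. So $g_1$ vanishes on the torus, and hence identically. The same then holds for $g_0$. ∎

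Write $\operatorname{ad}_FZ=\partial Z\,F-\partial F\,Z$.

**Lemma 2.** *Suppose that $\mathcal W$ contains a regular matrix. There are a finite-dimensional space $\mathcal E$ of analytic functions on $X$ and a polynomial map $F\mapsto\Delta_F$ from $\mathcal W$ to $\mathcal E$, with $\Delta_FF\in\mathcal E^n$, such that:*

*(i) $\Delta_F(0)\ne0$ if $F(0)=0$ and $\partial F(0)$ is observable with simple eigenvalues;*

*(ii) the model has one clock if, for some $F\in\mathcal W$, the space*
$$\mathcal N(F)=\{V\in\mathcal E^n:\ \Delta_F^3\operatorname{ad}_F^2(V/\Delta_F)=0\}$$
*has dimension at most one.*

The expression defining $\mathcal N(F)$ is understood with denominators cleared. It is linear in $V$ and polynomial in $F$.

*Proof.* Let $\delta\in\mathcal C_\theta$. Represent $\delta$ and $t\delta$ as in (3), by $(\xi,G_1)$ and $(\eta,G_2)$. Put $\chi=\eta-t\xi$ and $\zeta=(\chi,\xi)$. Then
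$$\dot\zeta=N(x)\zeta+\begin{pmatrix}G_2-tG_1\\G_1\end{pmatrix},\qquad N=\begin{pmatrix}\partial F&-I\\0&\partial F\end{pmatrix},\qquad \nabla h(x)\,\chi=0. \tag{9}$$

Define row vectors $c_0=(\nabla h,0)$ and $c_{k+1}=L_Fc_k+c_kN$, and let $\Delta_F=\det(c_0;\dots;c_{2n-1})$. Differentiating the last equation of (9) $k$ times gives
$$c_k(x)\zeta+\alpha_k(x)+t\beta_k(x)=0 .$$
Here $c_k$, $\alpha_k$ and $\beta_k$ are universal polynomials in $h,F,G_1,G_2$ and their partial derivatives. Where $\Delta_F\ne0$, Cramer's rule gives
$$\xi=P(x)+tQ(x),\qquad \chi=R(x)+tS(x),\qquad P,Q,R,S\in\Delta_F^{-1}\mathcal E^n. \tag{10}$$
For $\mathcal E$ we take the span of all products of boundedly many derivatives, of bounded order, of $h$ and the library components. The bounds depend only on $n$, and we choose them large enough that $\Delta_F\in\mathcal E$ and $\Delta_FF\in\mathcal E^n$.

(i) At the equilibrium, $c_k(0)=c_0(0)N(0)^k$. Put $A=\partial F(0)$. An eigenvector $(\chi,\xi)$ of $N(0)$ satisfies $(A-\lambda I)\xi=0$ and $(A-\lambda I)\chi=\xi$. Since the eigenvalues of $A$ are simple, $\xi=0$ and $\chi$ is an eigenvector of $A$. Hence $\nabla h(0)\chi\ne0$, and the Hautus observability test gives $\Delta_F(0)\ne0$.

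(ii) By (i), $\Delta_FF\not\equiv0$ for almost every $F$. This field belongs to $\mathcal N(F)$. By the hypothesis, it therefore spans $\mathcal N(F)$ for almost every $F$.

Lemma 1 shows that $\Delta_F(x(t))\not\equiv0$ for almost every $\theta$. Substitute (10) into (9) and multiply by $\Delta_F^2$. The resulting identities have the form considered in Lemma 1, for a fixed space $\mathcal G$. For almost every $\theta$ we may therefore compare powers of $t$, which gives the following identities in $x$:
$$\operatorname{ad}_FQ=0,\qquad \operatorname{ad}_FP=G_1-Q,\qquad \operatorname{ad}_FS=-G_1-Q,\qquad \nabla h\,S=0 .$$
So $Z=P+S$ satisfies $\operatorname{ad}_FZ=-2Q$ and $\operatorname{ad}_F^2Z=0$. It follows that $Z=cF$ for a constant $c$, and then that $Q=0$. Finally,
$$\delta=\nabla h\,P=\nabla h\,Z=c\,\dot y .\qquad∎$$

### C. Resonances

Write $[f]_m$ for the coefficient of $u^m$ in a power series $f(u)$. Consider $F=Ax+\epsilon\Psi$ with $\Psi=O(|x|^2)$, and eigenvectors
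$$Av=\lambda v,\qquad l^TA=\lambda'l^T. \tag{11}$$
Suppose that $\lambda'=k\lambda$ for an integer $k\ge2$, and that $m\lambda$ is not an eigenvalue of $A$ for $1<m<k$. Define a curve $\phi(u)=\sum_{m=1}^{k-1}\phi_mu^m$ and a number $\gamma_k$ by
$$\phi_1=v,\qquad \phi_m=\epsilon\,(m\lambda I-A)^{-1}[\Psi(\phi)]_m,\qquad \gamma_k=l^T[\Psi(\phi)]_k . \tag{12}$$
The curve is invariant under $F$ up to terms of order $k$, and $\epsilon\gamma_k$ is the obstruction at that order.

Let $\mathcal A$ be a linear space of matrices. Consider a rational map from a real vector space, two of whose coordinates are $\lambda$ and $\lambda'$, to triples $(A,v,l)$ that satisfy (11) with $A\in\mathcal A$. We call it a *resonant family* if, for infinitely many $k$, the number $\gamma_k$ is defined and nonzero for some $\epsilon$ at some point of the hyperplane $\lambda'=k\lambda$. Two eigenvalues of $A$ are *linked* if they occur as $\lambda,\lambda'$ at a point of a resonant family with this matrix $A$ and with $v,l\ne0$.

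**Lemma 3.** *Suppose that $\mathcal W$ contains $\mathcal A$ and $\Psi$, and that regular matrices have positive measure in $\mathcal A$. If the links connect all the eigenvalues of almost every regular $A\in\mathcal A$, then the model has one clock.*

*Proof.* Suppose not. By Lemma 2, $\dim\mathcal N(F)\ge2$ for all $F=Ax+\epsilon\Psi$. Solve the linear equations defining $\mathcal N(F)$ over the field of rational functions of $(A,\epsilon)$, and clear denominators. This gives $V\in\mathcal N(F)$, polynomial in $(A,\epsilon)$, which is independent of $\Delta_FF$ for almost every $(A,\epsilon)$. Put $Z=V/\Delta_F$ and $B=\partial Z(0)$. The Taylor coefficients of $Z$ at $0$ are rational in $(A,\epsilon)$, with poles only where $\Delta_F(0)=0$.

For regular $A$, Poincaré's theorem on nonresonant equilibria gives a formal change of coordinates that turns $F$ into $\sum_i\lambda_iz_ie_i$ [22, Ch. 5]. In these coordinates, $\operatorname{ad}_F$ multiplies $z^\alpha e_i$ by $\alpha\cdot\lambda-\lambda_i$. This factor vanishes only for $z_ie_i$. So $\operatorname{ad}_F^2Z=0$ implies
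$$Z(0)=0,\qquad \operatorname{ad}_FZ=0, \tag{13}$$
and $Z$ is determined by $B$. By rationality, (13) holds whenever $\Delta_F(0)\ne0$. In particular, $B$ commutes with $A$.

Take a resonant family that links two eigenvalues of a regular matrix. Let $\mathcal U$ be the nonempty Zariski-open set of its parameters where $v,l\neq0$ and $A$ is observable with simple eigenvalues. On $\mathcal U$ we have $Bv=\mu v$ and $l^TB=\mu'l^T$, with $\mu$ and $\mu'$ rational in the parameters and $\epsilon$.

At a point of $\mathcal U$ where (12) is defined, put $g=[\Psi(\phi)]_k$. Then
$$F(\phi)-\lambda u\frac{d\phi}{du}=\epsilon gu^k+O(u^{k+1}).$$
Let $E=Z(\phi)-\mu u\,d\phi/du$, which is $O(u^2)$. Differentiating and using (13), we find
$$\lambda u\frac{dE}{du}-\partial F(\phi)E=\epsilon\,(k\mu I-B)g\,u^k+O(u^{k+1}).$$
Since $m\lambda I-A$ is invertible for $1<m<k$, induction gives $E=O(u^k)$. At order $k$, the equation reads $(k\lambda I-A)[E]_k=\epsilon(k\mu I-B)g$. Multiplying by $l^T$ yields
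$$\epsilon\,(k\mu-\mu')\,\gamma_k=0. \tag{14}$$

The set $\mathcal U$ meets all but finitely many of the hyperplanes $\lambda'=k\lambda$. On infinitely many of them, $\gamma_k$ is a nonzero rational function. By (14), the rational function $\lambda\mu'-\lambda'\mu$ vanishes on all these hyperplanes, so it is identically zero.

Linked eigenvalues therefore have the same ratio $\mu/\lambda$. By hypothesis, $B$ is then a multiple of $A$ for almost every regular $A$ and every $\epsilon$. Since $B$ determines $Z$, the field $Z$ is a multiple of $F$ on a set of $(A,\epsilon)$ of positive measure. This contradicts the choice of $V$. ∎

The next lemma supplies nonzero obstructions.

**Lemma 4.** *Let $\psi(z)=\psi_dz^d+O(z^{d+1})$ be a real power series with $d\ge2$ and $\psi_d\ne0$. Let $k\ge d$ satisfy $k\equiv1\pmod{d-1}$, and let $\beta_2,\dots,\beta_{k-1}$ be nonzero and of the same sign. Define $a(u)=\sum_{m=1}^{k-1}a_mu^m$ by*
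$$a_1=1,\qquad a_m=\sigma\beta_m[\psi(a)]_m .$$
*Then $[\psi(a)]_k$ is a nonzero polynomial in $\sigma$.*

*Proof.* Changing the sign of $\sigma$ if necessary, we may assume that $\beta_m\psi_d>0$. By induction, $a_m$ has degree at most $(m-1)/(d-1)$ in $\sigma$, and $[a^j]_m$ has degree at most $(m-j)/(d-1)$.

Let $\hat a_m$ be the coefficient of $\sigma^{(m-1)/(d-1)}$ in $a_m$, taken as zero if the exponent is not an integer. Only the term $z^d$ of $\psi$ contributes to it, so $\hat a_m=\beta_m\psi_d[\hat a^d]_m$. Hence all the $\hat a_m$ are nonnegative. Since $[\hat a^d]_m\ge\hat a_{m-d+1}$, they are positive when $m\equiv1\pmod{d-1}$. The coefficient of $\sigma^{(k-d)/(d-1)}$ in $[\psi(a)]_k$ is therefore $\psi_d[\hat a^d]_k\ne0$. ∎

### D. Proof of Theorem 3

We begin with an observation on trees. Let $A$ be supported on a spanning tree directed toward a root, with distinct diagonal entries and nonzero entries on the edges. The eigenvector for $A_{jj}$ is nonzero exactly on the path from $j$ to the root. So $A$ is observable from the root.

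*Case (b).* Replace $\Gamma$ by a spanning tree directed toward node $1$. By the observation, almost every $A\in\mathcal A_\Gamma$ is regular.

For $j\ge2$, take the entries of $A$ as parameters, with $\lambda=A_{jj}$ and $\lambda'=A_{11}$, and normalize the eigenvectors by $v_1=l_1=1$. Since $Ae_1=\lambda'e_1$, the first component $a$ of $\phi$ satisfies, at a generic point of the hyperplane $\lambda'=k\lambda$,
$$a_m=\frac{\epsilon\,[\psi(a)]_m}{(m-k)\lambda},\qquad \gamma_k=[\psi(a)]_k .$$
By Lemma 4, this family is resonant. So every $A_{jj}$ is linked to $A_{11}$, and Lemma 3 applies.

*Case (a).* Apply the observation to every root, both in $\Gamma$ and in the reversed graph. It follows that almost every $A\in\mathcal A_\Gamma$ has simple eigenvalues, and left and right eigenvectors with no zero entry. Conjugating one such matrix by a generic diagonal matrix makes it observable from $\nabla h(0)$. So almost every $A$ is observable. Near a diagonal matrix with distinct entries, the eigenvalues are real and depend submersively on $A$. Hence regular matrices have positive measure.

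We construct one family that links all pairs of eigenvalues. Let $\mathbf 1$ be the vector of ones. The parameters are $\lambda$, $\lambda'$, a vector $v$, and matrices $M_0,M_1\in\mathcal A_\Gamma$ subject to the linear conditions
$$M_0\mathbf 1=M_1\mathbf 1=0,\qquad \mathbf 1^TM_0=0 .$$
Set $q=M_1^T\mathbf 1$, $l_i=q_i/v_i$, and
$$A=\lambda I+\operatorname{diag}(l)^{-1}\big(M_0+(\lambda'-\lambda)M_1\big)\operatorname{diag}(v)^{-1}. \tag{15}$$
Then (11) holds. Conversely, every solution of (11) with $A\in\mathcal A_\Gamma$, $\lambda\ne\lambda'$ and no zero entry in $v,l$ arises in this way: take $M_0=0$ and
$$M_1=(\lambda'-\lambda)^{-1}\operatorname{diag}(l)(A-\lambda I)\operatorname{diag}(v).$$
By Lemma 3, it remains to show that (15) is a resonant family. We do so near a matrix with a double zero eigenvalue.

Since $\Psi$ is non-radial, $n\ge2$ and some homogeneous part of $\Psi$ is non-radial. We can therefore choose $v$ and $l$ with no zero entry such that
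$$l^Tv=0,\qquad \psi(z):=l^T\Psi(zv)\not\equiv0 .$$
The vector $q=(l_iv_i)_i$ has zero sum. It equals $M_1^T\mathbf 1$ for an admissible $M_1$, because an edge $j\to i$ contributes an arbitrary multiple of $e_j-e_i$ and $\Gamma$ is connected.

Let $M_0$ be the sum of the Laplacians of directed cycles that cover all the edges of $\Gamma$. Its row and column sums vanish, and
$$z^TM_0z=\tfrac12\sum_{i\ne j}|(M_0)_{ij}|\,(z_i-z_j)^2>0\quad\text{for nonconstant }z .$$
Thus $A_0=\operatorname{diag}(l)^{-1}M_0\operatorname{diag}(v)^{-1}$ has rank $n-1$, with right null vector $v$ and left null vector $l$.

Since $l^Tv=0$, we can write $v=A_0\operatorname{diag}(v)z$, which means that $M_0z=q$. Then
$$l^T\operatorname{diag}(v)z=q^Tz=z^TM_0z>0 .$$
So $\operatorname{diag}(v)z$ is not in the range of $A_0$. The zero eigenvalue of $A_0$ therefore has algebraic multiplicity exactly two.

Now put $\lambda'=k\lambda$ and let $\lambda\to0$, so that $A\to A_0$. We have
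$$\det(sI-A)=(s-\lambda)(s-k\lambda)f(s,\lambda)$$
for a polynomial $f$ with $f(0,0)\ne0$. The adjugate of $-A_0$ is a nonzero multiple of $vl^T$. Hence there is $\kappa\ne0$ such that, for $1<m<k$,
$$\lambda^2(m\lambda I-A)^{-1}\longrightarrow\beta_m\,vl^T,\qquad \beta_m=\frac{\kappa}{(m-1)(m-k)} .$$

Take $\epsilon=\sigma\lambda^2$. By induction in (12), $\phi_m\to a_mv$, where $a_1=1$ and $a_m=\sigma\beta_m[\psi(a)]_m$. Moreover $\gamma_k\to[\psi(a)]_k$. The $\beta_m$ have the same sign. By Lemma 4, for infinitely many $k$ we can choose $\sigma$ so that this limit is nonzero. The family is therefore resonant. ∎

## V. Application to network identification

For linear networks, partial measurements do not determine the wiring without further information [15], although they reveal spectral properties [16]. For nonlinear networks, identifiability of the edge functions has been studied with every node excited [17], [18]. Here the graph and the number of nodes are unknown, there is no input, and only $y=x_1$ is sampled.

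An *additive network of degree $d$* on a graph with $n$ nodes and $e$ edges (self-loops not counted) is a system
$$\dot x_i=a_i+g_{ii}(x_i)+\sum_{j\to i}g_{ij}(x_j),\qquad i=1,\dots,n, \tag{16}$$
where the $g_{ij}$ are polynomials of degree at most $d$ that vanish at $0$. Its *size* is $n+e$.

**Theorem 4.** *Let $d\ge2$, $T_s>0$ and $h(x)=x_1$.*

*(a) Let $\mathcal W$ consist of all polynomial fields of degree at most $d$ on $\mathbb R^n$, and let $K\ge2n\binom{n+d}{d}+2n-1$. For almost every $(F,x_0)\in\Theta_K$, every polynomial system of degree at most $d$, with at most $n$ states, whose first coordinate reproduces the samples is affinely conjugate to $cF$.*

*(b) Let $\mathcal W$ consist of the networks (16) on a graph in which every node has a path to node $1$, and let $K\ge2d(n+e)+3$. For almost every $(F,x_0)\in\Theta_K$, every additive network of degree $d$ and size at most $n+e$ whose first node reproduces the samples equals $cF$, after relabeling its hidden nodes and applying an affine change to each of them. In particular, it has the same graph.*

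*In both cases $c\ne0$, and $c=1$ unless the output is periodic.*

The continuous-time step is the next lemma. It is in the spirit of the uniqueness theorems for minimal realizations [19] and recurrent neural networks [20].

**Lemma 5.** *In either model of Theorem 4, almost every $(F,x_0)$ has the following properties.*

*(i) The functions $y,\dot y,\dots,y^{(n-1)}$ are algebraically independent.*

*(ii) Let $G$ be a polynomial field of degree at most $d$ on $\mathbb R^{\tilde n}$, with $\tilde n\le n$, that has a solution with $z_1(t)=y(t)$ near $t=0$. Then $\tilde n=n$, and an affine bijection that preserves the first coordinate maps $G$ to $F$.*

*Proof.* We work in $\mathbb C^n$. Let $F_d$ be the homogeneous part of $F$ of degree $d$. We first show that almost every $F$ satisfies two conditions:

- (G1) The polynomials $L_{F_d}^kx_1$, $0\le k\le k_0$, have no common zero except $0$, for a fixed $k_0$.
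- (G2) $F$ has an equilibrium $x_*$ with observable linearization, and no other equilibrium has the same first coordinate.

On a spanning tree directed toward node $1$, consider
$$F_i=\lambda_ix_i+x_i^d+\sum_{j\to i}\big(\tau x_j+b_{ij}x_j^d\big). \tag{17}$$
For fixed $\lambda_i$ and $\tau$ and almost every $b$, the origin is the only equilibrium with $x_1=0$. Indeed, any other such equilibrium has an edge $j\to i$ with $x_i=0\ne x_j$. The coordinates upstream of $i$ lie in a finite set that does not depend on the coefficients $b_{i\cdot}$. So $F_i=0$ confines these coefficients to finitely many proper affine subspaces.

Choose $b$ with this property both for $\lambda_i=i$, $\tau=1$ and for $\lambda_i=1$, $\tau=0$. Let $F$ be the first of these two fields. It satisfies (G2) with $x_*=0$.

To check (G1), let $\mathcal Z$ be the set of common zeros of all the $L_{F_d}^kx_1$. It is an algebraic cone in $\{x_1=0\}$, invariant under $F_d$. Suppose that $\mathcal Z\ne\{0\}$. Number the nodes so that the tree edges decrease the index. The subspaces $V_m=\{x_{m+1}=\dots=x_n=0\}$ are then invariant. Let $m$ be minimal with $\mathcal Z\cap V_m\ne\{0\}$.

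This cone meets the hyperplane $V_{m-1}$ of $V_m$ only at $0$, so it is a finite union of invariant lines. On one of them, $F_d(x)=\kappa x$ with $x\ne0$. Here $\kappa\ne0$, because $F_d$ vanishes only at $0$. Rescaling $x$ gives $\kappa=-1$. Then $x$ is a nonzero equilibrium of the second field with $x_1=0$, a contradiction. Hilbert's basis theorem now gives (G1) for a finite $k_0$.

Both conditions persist under small complex perturbations of this $F$. For (G1), this follows from compactness of the unit sphere. For (G2), the equilibria stay bounded because $F_d$ vanishes only at $0$, and $x_*$ is nondegenerate. The two conditions define a constructible set, so they hold outside a proper algebraic subset of $\mathcal W$. By Lemma 1, applied to the polynomials of each degree, we may also assume that the trajectory $x(t)$ is Zariski dense.

Fix such a pair $(F,x_0)$ and put $\omega=(L_F^kx_1)_{0\le k\le\nu}$. Choose $\nu\ge\max(k_0,n)$ so large that $\omega(x)=\omega(x_*)$ implies $L_F^kx_1(x)=0$ for all $k\ge1$. The component $\omega_k$ has degree at most $d_k=1+k(d-1)$, and its part of that degree is $L_{F_d}^kx_1$. So (G1) gives
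$$|x|\le C\Big(1+\max_k|\omega_k(x)|^{1/d_k}\Big). \tag{18}$$

Thus $\omega$ is proper, and its fibers are finite. The fiber through $x_*$ is invariant under the flow, so it consists of equilibria. By (G2), it equals $\{x_*\}$. By observability, $(\omega_0,\dots,\omega_{n-1})$ has an invertible Jacobian at $x_*$. Together with Zariski density, this proves (i). Together with properness, it shows that the fibers through points near $x_*$ are singletons. Hence $\omega$ is birational onto its image $\Omega$, an irreducible variety of dimension $n$.

For (ii), define $\tilde\omega=(L_G^kz_1)_{0\le k\le\nu}$, so that $\tilde\omega(z(t))=\omega(x(t))$. By Zariski density, the closure of the image of $\tilde\omega$ contains $\Omega$. This closure is irreducible and has dimension at most $\tilde n$. So it equals $\Omega$, and $\tilde n=n$.

The map $\pi=\omega^{-1}\circ\tilde\omega$ is rational and dominant. Since $\deg\tilde\omega_k\le d_k$, (18) gives $|\pi(z)|\le C'(1+|z|)$. By Riemann's extension theorem and Liouville's theorem, $\pi$ is affine, and hence bijective.

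The identity $\omega\circ\pi=\tilde\omega$ gives $\pi_1(z)=z_1$. Generic injectivity of $\omega$ gives $\pi(z(t))=x(t)$. Since this real curve is Zariski dense, $\pi$ is real and maps $G$ to $F$. ∎

*Proof of Theorem 4.* Both models have one clock, by Theorem 3(b).

(a) We have $r\le n\binom{n+d}{d}+n$. A system with fewer states embeds in the same model by adding constant states. By Theorem 2, a matching system $G$ has the output $y(ct)$. Apply Lemma 5(ii) to $G/c$.

(b) Put $r_0=2+d(n+e)$. In a competing network, delete the edges with $g_{ij}=0$, and then the nodes with no path to node $1$. This does not change the output. Only finitely many reduced graphs can occur, so we fix one, with $\tilde n$ nodes and $\tilde e$ edges.

*Counting parameters.* The changes $z_j\mapsto\alpha_jz_j+\beta_j$, for $j\ge2$ and $\alpha_j>0$, preserve the output. Choose a spanning tree directed toward node $1$. On the set where all edge functions are nonzero, there is exactly one such change after which, for each $j\ge2$, $z_j(0)=0$ and the function on the tree edge leaving $j$ has a coefficient vector of norm one. It is found by first shifting the states and then choosing the $\alpha_j$ from the root outward.

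This set of parameters is therefore the product of the group of changes with a slice of dimension
$$2\tilde n+d(\tilde n+\tilde e)-2(\tilde n-1)\le r_0 .$$
So every competing model, including the true one, has at most $r_0$ effective parameters.

*Affine conjugacies are relabelings.* The parts of degree $d$ of two additive networks have the form $Bx^{\circ d}$ and $\tilde Bz^{\circ d}$, with entrywise powers. The matrix $B$ is invertible for almost every $F$. If $x=Pz+b$ maps the competitor to $cF$, then
$$(Pz)^{\circ d}=c^{-1}B^{-1}P\tilde B\,z^{\circ d}.$$
The right side has no mixed monomials, so each row of $P$ has a single nonzero entry.

*The true model has $r=r_0$.* Apply Theorem 2 and Lemma 5(ii) with the true model as its own competitor. The fiber of $Y$ through almost every $\theta$ is then covered by countably many group orbits of dimension $2(n-1)$, one for each admissible $c$, permutation and choice of signs. Hence $r\ge\dim\Theta-2(n-1)=r_0$.

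Theorem 2 now applies to every competing graph, so a matching network has the output $y(ct)$. This function and its first $n$ derivatives are algebraically dependent. If $\tilde n>n$, Lemma 5(i) for the competing graph confines the competitor to a null set that is invariant under the group. The intersection of this set with the slice is null, so its image under $\tilde Y$ is $\mathcal H^{r}$-null. By (6), this case is excluded for almost every $\theta$.

Thus $\tilde n\le n$, and Lemma 5(ii) gives an affine conjugacy, which is a relabeling and rescaling as shown above. The reduced competitor then has size $n+e$, so nothing was deleted. ∎

## VI. Illustrative examples

### A. Linear and radial libraries

For the library of all linear fields with $h=x_1$, the generic output is $\sum_ic_ie^{\lambda_it}$. The complexified sensitivity space is spanned by the functions $e^{\lambda_it}$ and $te^{\lambda_it}$, so there are $n$ clocks. For $n\ge2$, aliasing does occur on the open set of systems with a nonreal eigenvalue.

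Now add the radial terms $(q^Tx)x$. For invertible $A$, the solution of $\dot x=Ax+(q^Tx)x$ is
$$x(t)=\frac{e^{tA}x_0}{1-q^TA^{-1}(e^{tA}-I)x_0}.$$
For small $x_0$, any invertible $\tilde A$ with $e^{T_s\tilde A}=e^{T_sA}$ gives the same samples when paired with $\tilde q^T=q^TA^{-1}\tilde A$. So the word "non-radial" cannot be removed from Theorem 3(a).

### B. Monomial and Hill libraries

For $n\ge2$, the full monomial libraries of degree at least two used in [1] satisfy Theorem 3(a). So does the library of affine and Hill functions used there for the toggle switch, on $X=(-1,\infty)^4$, with
$$\Psi=\big((1+x_3^2)^{-1}-1\big)e_2 .$$
Any single state can serve as the output. At any given sampling period, almost every member of these libraries has no alias in its library, apart from the periodic exception. This does not conflict with [6], where the competing systems are not restricted to a library.

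### C. Van der Pol and Duffing oscillators

Lemma 3 also applies to sparse libraries. Let $h=x_1$, and let $\mathcal W$ be spanned by $x_2e_1$, $x_1e_2$, $x_2e_2$ and $\Psi=x_1^2x_2e_2$. The output satisfies
$$\ddot y=c_1y+c_2\dot y+c_3y^2\dot y,$$
so $r\le5$. Regular matrices have positive measure, and each of them occurs in the family
$$A=\begin{pmatrix}0&b\\-\lambda\lambda'/b&\lambda+\lambda'\end{pmatrix},\qquad v=\begin{pmatrix}1\\ \lambda/b\end{pmatrix},\qquad l=\begin{pmatrix}-\lambda/b\\1\end{pmatrix}.$$
For $b=1$ and $\lambda'=k\lambda\neq0$, (12) gives $\phi=(a,\lambda u\,da/du)$ with
$$a_m=\frac{\epsilon\,m\,[a^3]_m}{3\lambda(m-1)(m-k)},\qquad \gamma_k=\frac{k\lambda}{3}[a^3]_k .$$
By Lemmas 4 and 3, the model has one clock.

By Lemma 1, the continuous output determines $c_1,c_2,c_3$ for almost every $\theta$. Hence, at any sampling period, nine equally spaced positions determine these three coefficients within the model, for almost every $\theta$ with a nonperiodic output. The same holds for the damped Duffing library, with $\Psi=x_1^3e_2$. In that case
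$$a_m=\frac{\epsilon\,[a^3]_m}{\lambda^2(m-1)(m-k)},\qquad \gamma_k=[a^3]_k .$$

## VII. Conclusion

For analytic models that are linear in their coefficients, one rank computation can certify that aliasing is generically absent at every sampling period, apart from the speed of periodic outputs. For scalar models with one clock, $2r-1$ equally spaced samples then carry all the information of the continuous output. Structural identifiability results for these models therefore transfer to slowly sampled data with hidden states. Under the network hypotheses of Theorem 3, one nonlinear term is enough to leave a single clock.

Several questions remain open. We do not know whether $r+1$ samples always suffice for a model with one clock, or whether periodic outputs always form a null set under Theorem 3. The conditioning of the inverse problem has not been estimated, and it may be poor for large networks. Finally, Step 2 of Theorem 1 recovers the direction of the flow by a linear computation. It would be useful to turn this into a lifting method that does not have to choose a branch of the matrix logarithm.
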